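# Monotonicity is necessary for the probabilistic numerical solution of path-dependent partial differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression and deep learning solvers for fully nonlinear path-dependent PDEs (PPDEs) have been built on the probabilistic scheme of Fahim, Touzi and Warin, which is known to converge when it is monotone. For PDEs, monotonicity is not always needed. We prove that for PPDEs it is: for every Lipschitz elliptic generator depending on the Hessian, the scheme converges for all bounded Lipschitz terminal conditions if and only if it is monotone. For linear generators dominated by the identity, we also find how much smoothness can replace monotonicity. The non-monotone scheme has first order accuracy for terminal conditions of Gevrey order $s<3/2$, and it can diverge exponentially at $s=3/2$. An application to a two-person zero-sum game is given.

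## 1 Introduction

We study the time discretization of the PPDE

$$
\partial_t u+\tfrac12\operatorname{tr}\partial^2_{\omega\omega}u+F(\partial^2_{\omega\omega}u)=0,\qquad u(T,\omega)=g(\omega). \tag{1.1}
$$

Here $\omega$ is a continuous path in $\mathbb R^d$, and $F$ is a Lipschitz non-decreasing function on symmetric matrices, with gradient $F_\gamma$. The path derivatives go back to Dupire (2009), and viscosity solutions are developed in Ekren et al. (2014, 2016).

The scheme of Fahim et al. (2011) replaces the Hessian by a weighted conditional expectation. It was extended to the path-dependent setting by Tan (2014) and Ren and Tan (2017); see also Zhang and Zhuo (2014). As in Barles and Souganidis (1991), the convergence proofs rely on monotonicity, which here amounts to

$$
\operatorname{tr}F_\gamma\le 1\quad\text{a.e.} \tag{1.2}
$$

This is a severe restriction in high dimension, and it led Guo et al. (2015) and Akian and Fodjo (2017) to modify the scheme.

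Nguwi and Privault (2022) implement the unmodified scheme with neural networks. They quote its convergence under the dimension-free condition

$$
0\le F_\gamma\le I_d\quad\text{a.e.}, \tag{1.3}
$$

and they report accurate results for a game in which $\operatorname{tr}F_\gamma$ reaches $62.5$. This raises two questions. For which generators does the scheme converge on path space? For the other generators, how smooth must $g$ be?

For PDEs, the necessity of a bound on $F_\gamma$ was left open in Remark 3.8 of Fahim et al. (2011). Condition (1.2) is not necessary there, as the linear case shows (Section 6.2). More generally, a stable non-monotone scheme may fail (Oberman, 2006), but many converge (Bokanowski et al., 2018; Basti and Camilli, 2026). We know of no earlier necessity result for PPDEs.

Our main result, Theorem 4.3, is that the scheme converges for every bounded Lipschitz $g$ if and only if (1.2) holds. No convexity or smoothness of $F$ is assumed. A violation of (1.2) on an arbitrarily small set of positive measure destroys convergence, even when the scheme remains stable.

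In Theorem 5.4 we consider linear generators which satisfy (1.3) but not (1.2). We show that the scheme converges on the Gevrey class of order $s$ exactly when $s<3/2$, and that the error is then of first order. Divergence above this threshold is also proved for a class of nonlinear generators. We do not prove convergence below it in the nonlinear case.

For linear $F$ the scheme integrates $g$ against a signed measure. Path measures built from signed kernels are known to have unbounded variation, see Hochberg (1978), and Levin and Lyons (2009) obtain their convergence on iterated integrals. Lemma 5.2 adapts the saddle point method used for powers of polynomials by De Angelis (2003) and Bergweiler and Eremenko (2015). For nonlinear $F$ we run the scheme forward from a trial initial value, as in Han et al. (2018), and steer it with a feedback that exists only when (1.2) fails. To handle non-smooth $F$ we borrow the idea of dither from control theory (Zames and Shneydor, 1976).

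Section 2 fixes the setting and Section 3 describes the scheme. Necessity is proved in Section 4, and smooth terminal conditions are treated in Section 5. Section 6 contains examples.

## 2 Generators and terminal conditions

We take $T=1$, and let $\Omega$ be the space of continuous paths $\omega:[0,1]\to\mathbb R^d$ with $\omega_0=0$, under the supremum norm $\|\cdot\|$. Any horizon and any constant invertible volatility reduce to this case by scaling. We write $\mathrm{Lip}_b(\Omega)$ for the bounded Lipschitz functions on $\Omega$, $\mathbb S^d$ for the symmetric matrices, and $A:\gamma=\operatorname{tr}(A\gamma)$.

**Assumption 1.** The function $F:\mathbb S^d\to\mathbb R$ is Lipschitz and non-decreasing for the positive semidefinite order.

This assumption is always in force. Set

$$
\kappa:=\operatorname{ess\,sup}\operatorname{tr}F_\gamma,\qquad \mathcal A:=\{A\in\mathbb S^d: A\ge0,\ \operatorname{tr}A\le\kappa\}.
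$$

For any $\gamma,\gamma'$ we have $F(\gamma)-F(\gamma')=A:(\gamma-\gamma')$ for some $A\in\mathcal A$. This follows from the mean value theorem for mollifications of $F$ and the compactness of $\mathcal A$.

**Definition 2.1.** For $s\ge1$ and $R>0$, let $\mathcal G^s_R$ be the Banach space of infinitely Fréchet differentiable $g:\Omega\to\mathbb R$ such that

$$
\|g\|_{s,R}:=\sup_{k\ge0}\,\sup_{\omega\in\Omega}\frac{\|D^kg(\omega)\|}{R^k\,(k!)^s}<\infty,
$$

where $\|D^kg(\omega)\|$ is the norm of a $k$-linear form on $\Omega$. The Gevrey class of order $s$ is $\mathcal G^s:=\bigcup_R\mathcal G^s_R\subset\mathrm{Lip}_b(\Omega)$.

## 3 The probabilistic scheme

Let $h=1/N$, $\xi\sim\mathcal N(0,I_d)$ and $H(\xi):=\xi\xi^\top-I_d$. One step of the scheme maps a bounded measurable $\phi:\mathbb R^d\to\mathbb R$ to the number

$$
\mathbb T_h\phi:=\mathbb E[\phi(\xi)]+hF\big(h^{-1}\mathbb E[\phi(\xi)H(\xi)]\big).
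$$

Let $X^h\in\Omega$ be the polygon with increment $\sqrt h\,\xi_k$ on $[(k-1)h,kh]$. The approximation of $u(0,0)$ is

$$
V_N(g):=\mathbb T_h^{\xi_1}\cdots\mathbb T_h^{\xi_N}\,g(X^h),
$$

where the superscript indicates the variable acted on. For $c\in\mathbb R$ and $\tau>0$ we have

$$
\mathbb T_h(\phi+c)=\mathbb T_h\phi+c,\qquad \mathbb T_{\tau h}(\tau\phi)=\tau\,\mathbb T_h\phi. \tag{3.1}
$$

Moreover, for some $A\in\mathcal A$ depending on $\phi$ and $\phi'$,

$$
\mathbb T_h\phi-\mathbb T_h\phi'=\mathbb E[(\phi-\phi')(\xi)\,w_A(\xi)],\qquad w_A(\xi):=1-\operatorname{tr}A+\xi^\top A\xi. \tag{3.2}
$$

We have $\mathbb E[w_A]=1$ and $\mathbb E|w_A|\le1+2\kappa$. In particular,

$$
|V_N(g)-V_N(g')|\le(1+2\kappa)^N\|g-g'\|_\infty. \tag{3.3}
$$

We will work on the intervals $I_j:=[t_{j-1},t_j]$, $j\ge1$, where $t_j:=1-2^{-j}$. They have length $\tau_j:=2^{-j}$. Set

$$
\omega^{(j)}_t:=\tau_j^{-1/2}\big(\omega_{t_{j-1}+\tau_jt}-\omega_{t_{j-1}}\big),\qquad t\in[0,1],
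$$

so that $\|\omega^{(j)}\|\le2\tau_j^{-1/2}\|\omega\|$. Suppose that $2^j$ divides $N$ and that $Y,Z$ depend only on the path up to time $t_{j-1}$. By (3.1), the steps of the scheme lying in $I_j$ act as

$$
Y+\tau_j\,f(Z,\omega^{(j)})\ \longmapsto\ Y+\tau_j\,V_{N\tau_j}\big(f(Z,\cdot)\big). \tag{3.4}
$$

If $\kappa\le1$, then $w_A\ge0$, so $\mathbb T_h$ is monotone: $\phi\le\phi'$ implies $\mathbb T_h\phi\le\mathbb T_h\phi'$. The next result is essentially that of Tan (2014) and Ren and Tan (2017). The latter identify the limit with the viscosity solution under a comparison principle. A short proof of the form needed here is in the Appendix.

**Theorem 3.1.** *If $\kappa\le1$, then $V_N(g)$ converges for every $g\in\mathrm{Lip}_b(\Omega)$.*

When $\kappa>1$ we use the following function, which detects the negative part of $w_A$.

**Lemma 3.2.** *For every $\kappa'>1$ there are $\nu>0$ and an even trigonometric polynomial $\chi:\mathbb R^d\to[0,1]$ such that $\mathbb E[\chi H]=-\nu I_d$ and $\mathbb E[\chi]<\kappa'\nu$.*

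*Proof.* Take $\chi(\xi)=\prod_{i=1}^d\cos^{2n}(\alpha\xi^i/\sqrt n)$. By symmetry, $\mathbb E[\chi H]=-\nu I_d$ for some real $\nu$. As $n\to\infty$, $\chi$ converges boundedly to $e^{-\alpha^2|\xi|^2}$, so $\nu/\mathbb E[\chi]\to2\alpha^2/(1+2\alpha^2)$. Choose $\alpha$ large, then $n$ large. $\square$

## 4 Necessity of monotonicity

Until Theorem 4.3 we assume $\kappa>1$. Fix a point $\gamma_0$ at which $F$ is differentiable, with gradient $A_0$ satisfying $\operatorname{tr}A_0>1$. Apply Lemma 3.2 with $\kappa'=\operatorname{tr}A_0$, and put $\chi_0:=\chi/\nu$ and $m:=\mathbb E[\chi_0]$. Then

$$
\chi_0\ge0,\qquad \mathbb E[\chi_0H]=-I_d,\qquad c:=\tfrac12(\operatorname{tr}A_0-m)>0. \tag{4.1}
$$

Choose $U\in C_c^\infty(\mathbb R^d)$ equal to $\frac12x^\top\gamma_0x$ for $|x|\le2$. Choose $\zeta\in C_c^\infty(\mathbb R^d)$ supported in the unit ball, with $\zeta(0)=1$. Define

$$
\eta(x):=\min\big(1,(2-|x|)^+\big),\qquad U_a(t,x):=U(x)+a(1-t)\zeta(x),
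$$

$$
f:=\tfrac12\Delta U+F(\nabla^2U),\qquad G(\omega):=U(\omega_1)-\int_0^1f(\omega_t)\,dt.
$$

The terminal condition $G$ is bounded and Lipschitz. The corresponding PPDE has the classical solution $U(\omega_t)-\int_0^tf(\omega_s)ds$, whose initial value is $0$. We will show that the scheme can be made to return any small value $a$ instead, by a perturbation of $G$ of size $O(\sqrt h)$.

Let $\rho(\xi):=\max(-R_0,\min(R_0,\xi^1))$, where $R_0\ge1$ is chosen below. For $0\le t\le1-2h$, $x\in\mathbb R^d$, $|a|\le1$ and $v,p\in\mathbb R$, write $y:=x+\sqrt h\,\xi$ and

$$
\begin{aligned}
\phi(\xi,\xi'):={}&U_a(t+2h,y+\sqrt h\,\xi')-U_a(t,x)-h\int_0^1\big(f(x+\theta\sqrt h\,\xi)+f(y+\theta\sqrt h\,\xi')\big)d\theta\\
&+h\,(v+p\rho(\xi))\,\chi_0(\xi').
\end{aligned} \tag{4.2}
$$

Here $v$ is a control, and $p\rho(\xi)$ is a dither which averages $F_\gamma$ near $\gamma_0$. The residual over two steps is

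$$
\mathcal D(t,x,a,v,p):=h^{-1}\,\mathbb T_h^{\xi}\,\mathbb T_h^{\xi'}\phi.
$$

**Lemma 4.1.**

*i) There is $C_0$, independent of $h$, $t$ and $R_0$, such that $\mathcal D$ is $C_0$-Lipschitz in each of $x,v,p$, is $C_0(\eta(x)+\sqrt h)$-Lipschitz in $a$, and satisfies $|\mathcal D(t,x,0,0,0)|\le C_0\sqrt h$.*

*ii) One can fix $R_0$ so that for every $\varepsilon\in(0,1)$ there are $\delta\in(0,1)$ and $M\ge1$ with the following property. If $|a|\le\delta$, $\eta(x)\ge M\sqrt h$ and $r:=\delta\eta(x)$, then*

$$
\mathcal D(t,x,a,v',\varepsilon r)-\mathcal D(t,x,a,v,\varepsilon r)\le-c\,(v'-v),\qquad -r\le v\le v'\le r.
$$

*Proof.* Constants $C$ in this proof depend only on $d,F,U,\zeta,\chi_0$. Let $P_h\varphi(x):=\mathbb E[\varphi(x+\sqrt h\xi)]$, and recall that $\mathbb E[\varphi(x+\sqrt h\xi)H(\xi)]=hP_h\nabla^2\varphi(x)$. Set

$$
\Gamma(\xi):=P_h\nabla^2U_a(t+2h,y)-\int_0^1\mathbb E_{\xi'}\big[f(y+\theta\sqrt h\,\xi')H(\xi')\big]d\theta,
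$$

$$
Q(\xi):=F\big(\Gamma(\xi)-(v+p\rho(\xi))I_d\big)+m(v+p\rho(\xi))-\int_0^1\big(f(x+\theta\sqrt h\,\xi)+P_{\theta^2h}f(y)\big)d\theta.
$$

By (4.1), $\mathbb T_h^{\xi'}\phi=P_hU_a(t+2h,y)-U_a(t,x)+hQ(\xi)$. Hence

$$
\mathcal D=\int_0^2P_{\theta h}\big(\partial_t+\tfrac12\Delta\big)U_a(t+\theta h,x)\,d\theta+\mathbb E[Q]+F\big(P_{2h}\nabla^2U_a(t+2h,x)+\mathbb E[QH]\big). \tag{4.3}
$$

The functions $f$ and $\eta$ are Lipschitz, $\mathbb E[H]=0$, and $|\zeta|+|\nabla^2\zeta|\le C\eta$. Therefore

$$
|\Gamma(\xi)-\nabla^2U(x)|\le C\big(|a|\eta(x)+\sqrt h(1+|\xi|)\big),\qquad |\Gamma(\xi)-\Gamma(\tilde\xi)|\le C\sqrt h\,|\xi-\tilde\xi|. \tag{4.4}
$$

*i)* The Lipschitz bounds follow from (4.3), using $|\rho(\xi)|\le|\xi|$ for $p$ and $|\zeta|+|\nabla^2\zeta|\le C\eta$ for $a$. If $a=v=p=0$, then (4.4) gives

$$
Q(\xi)=F(\nabla^2U(x))-2f(x)+O\big(\sqrt h(1+|\xi|)\big).
$$

Thus $\mathcal D=(\Delta U+2F(\nabla^2U)-2f)(x)+O(\sqrt h)=O(\sqrt h)$.

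*ii)* Let $p=\varepsilon r$, and write $F(\gamma)=F(\gamma_0)+A_0:(\gamma-\gamma_0)+F_1(\gamma)$. By (3.2) and (4.1), the difference to be estimated equals

$$
-2c(v'-v)+J(v')-J(v),\qquad J(v):=\mathbb E\big[F_1\big(\Gamma(\xi)-(v+p\rho(\xi))I_d\big)w_A(\xi)\big],
$$

for some $A\in\mathcal A$. It suffices to show that, for each fixed $A\in\mathcal A$, the function $J$ is $c$-Lipschitz on $[-r,r]$.

Define $\tilde J$ by replacing $\rho(\xi)$ with $\xi^1$ in $J$. The Lipschitz constant of $J-\tilde J$ is at most $C\,\mathbb E[(1+|\xi|^2)\mathbf 1_{\{|\xi^1|>R_0\}}]$. We fix $R_0$ so that this is at most $c/3$.

Let $n_A$ be the product of $w_A$ and the Gaussian density, and let $e_1$ be the first basis vector. A translation gives

$$
\tilde J(v+\lambda)=\int F_1\big(\Gamma(\xi-\lambda e_1/p)-(v+p\xi^1)I_d\big)\,n_A(\xi-\lambda e_1/p)\,d\xi.
$$

We require $M\ge1/\delta$, so that $\sqrt h\le r$. Since $\eta(x)>0$, we have $\nabla^2U(x)=\gamma_0$. By (4.4), when $\lambda=0$ and $|v|\le r$ the argument of $F_1$ is within $Cr(1+|\xi|)$ of $\gamma_0$. Taking difference quotients in $\lambda$, we get for a.e. $v\in[-r,r]$

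$$
|\tilde J'(v)|\le\frac{C\sqrt h}{p}+\frac{Cr\,\varpi(r)}{p}\le\frac{C}{M\varepsilon\delta}+\frac{C\varpi(r)}{\varepsilon},
$$

where

$$
\varpi(r):=\frac1r\,\mathbb E\Big[(1+|\xi|)^3\sup_{|\gamma-\gamma_0|\le Cr(1+|\xi|)}|F_1(\gamma)|\Big].
$$

Now $F_1$ is Lipschitz and $F_1(\gamma)=o(|\gamma-\gamma_0|)$. So $\varpi(r)\to0$ as $r\to0$, by dominated convergence. Since $r\le\delta$, we may choose $\delta$ and then $M$ so that each of the two terms is at most $c/3$. $\square$

The next proposition is the main step.

**Proposition 4.2.** *There are $a_0,C_1>0$ and, for every even $N$, a function $\Psi_N:[-a_0,a_0]\times\Omega\to\mathbb R$ such that*

$$
V_N\big(G+\Psi_N(a,\cdot)\big)=a,\qquad |\Psi_N|\le C_1N^{-1/2},
$$

$$
|\Psi_N(a,\omega)-\Psi_N(a',\omega')|\le C_1\big(N^{-1/2}|a-a'|+\|\omega-\omega'\|\big).
$$

*Proof.* Let $C_2:=C_0+R_0\|\chi_0\|_\infty$, and choose $\varepsilon\in(0,1)$ with $6C_2\varepsilon\le c$. Take $\delta$ and $M$ from Lemma 4.1, and set

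$$
a_0:=\varepsilon\delta,\qquad L:=6C_0+(C_2+c)M.
$$

Fix $|a|\le a_0$ and $\omega\in\Omega$. For $0\le k<N/2$, let $t=2kh$, $x=\omega_t$ and $r=\delta\eta(x)$. Let $\sqrt h\,\xi$ and $\sqrt h\,\xi'$ be the increments of $\omega$ on the two steps following $t$. For $b\in[-1,1]$ define

$$
\Phi_k(b):=b+\frac{\sqrt h}{L}\Big[\big(-rb+\varepsilon r\rho(\xi)\big)\chi_0(\xi')-\mathcal D(t,x,a,-rb,\varepsilon r)\Big],\qquad\lambda_k:=\frac{cr\sqrt h}{L}\in[0,1].
$$

We need three estimates on these maps.

First, $v\mapsto v\chi_0(\xi')-\mathcal D$ is $C_2$-Lipschitz, so the slopes of $\Phi_k$ differ from $1$ by at most $C_2r\sqrt h/L\le1$. If $\eta(x)\ge M\sqrt h$, they are at most $1-\lambda_k$, by Lemma 4.1-ii) and $\chi_0\ge0$. Otherwise they are at most $1-\lambda_k+(C_2+c)Mh/L$. In both cases,

$$
\Phi_k\text{ is }(1-\lambda_k+h)\text{-Lipschitz on }[-1,1]. \tag{4.5}
$$

Second, Lemma 4.1-i) gives

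$$
|\Phi_k(0)|\le\frac{\sqrt h}{L}\big(2C_2\varepsilon r+2C_0\sqrt h\big)\le\frac{\lambda_k+h}{3}. \tag{4.6}
$$

Third, let $\tilde\Phi_k$ be the map built from $(a',\omega')$. Changing $a$ alters $\Phi_k(b)$ by at most $C\sqrt h(\eta(x)+\sqrt h)|a-a'|$. Changing $(\xi,\xi')$ next alters it by at most $Cr\|\omega-\omega'\|$. Changing $x$ last alters it by at most $C\sqrt h\|\omega-\omega'\|$. Hence, with $C$ independent of $N$,

$$
|\Phi_k(b)-\tilde\Phi_k(b)|\le C(\lambda_k+h)\big(|a-a'|+h^{-1/2}\|\omega-\omega'\|\big). \tag{4.7}
$$

If $z_0=0$ and $0\le z_{k+1}\le(1-\lambda_k+h)z_k+K(\lambda_k+h)$, then induction gives

$$
z_k\le K\big(2(1+h)^k-1\big)\le3K,\qquad k\le N/2. \tag{4.8}
$$

Define $b_0:=0$ and $b_{k+1}:=\Phi_k(b_k)$. By (4.5), (4.6) and (4.8) with $K=1/3$, this sequence stays in $[-1,1]$. Set $\Psi_N(a,\omega):=L\sqrt h\,b_{N/2}$. Then $|\Psi_N|\le L\sqrt h$. The Lipschitz estimate follows from (4.5), (4.7) and (4.8), applied to the difference of the sequences built from $(a,\omega)$ and $(a',\omega')$.

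Finally, let

$$
Y_k:=U_a(2kh,\omega_{2kh})-\int_0^{2kh}f(\omega_s)\,ds+L\sqrt h\,b_k.
$$

On the polygon $\omega=X^h$ we have $Y_{k+1}=Y_k+\phi(\xi,\xi')-h\mathcal D$, with $(v,p)=(-rb_k,\varepsilon r)$ in (4.2). The quantities $Y_k,x,v,p$ depend only on the path up to time $2kh$. So (3.1) gives $\mathbb T_h^\xi\mathbb T_h^{\xi'}Y_{k+1}=Y_k$. Since $Y_{N/2}=G+\Psi_N(a,\cdot)$ and $Y_0=a$, the proof is complete. $\square$

The perturbation $\Psi_N$ depends on $N$. To obtain a single terminal condition, we place a copy of the construction on each interval $I_j$. Each copy is used to cancel the perturbation left by the preceding one.

**Theorem 4.3.** *Under Assumption 1, the following are equivalent:*

*i) $V_N(g)$ converges for every $g\in\mathrm{Lip}_b(\Omega)$;*

*ii) $\mathbb T_h$ is monotone;*

*iii) $\operatorname{tr}F_\gamma\le1$ almost everywhere.*

*Proof.* By Section 3, iii) implies i) and ii). Assume now that $\kappa>1$.

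The entries $H_{ij}$, $i\le j$, are linearly independent, so there is a bounded $\phi$ with $\mathbb E[\phi H]=h\gamma_0$. The derivative of $\lambda\mapsto\mathbb T_h(\phi+\lambda\chi_0)$ at $0$ is $-2c<0$. Thus ii) fails.

To disprove i), let $N$ range over powers of $2$. Set $G_j(\omega):=\tau_jG(\omega^{(j)})$. Its supremum and its Lipschitz constant are $O(\sqrt{\tau_j})$. We construct integers $N_j$ and functions $g_j$, together with functions $e^\pm_{j,N}$ defined for all large $N$. The functions with index $j$ will depend only on the path up to time $t_j$.

Start from $N_0=0$, $g_0=0$ and $e^\pm_{0,N}=\pm a_0/2$. Suppose that, for all large $N$, the functions $e^\pm_{j-1,N}-g_{j-1}$ are bounded by $a_0\tau_j$ and are Lipschitz uniformly in $N$. This holds for $j=1$. Define

$$
e^\pm_{j,N}(\omega):=\tau_j\,\Psi_{N\tau_j}\Big(\frac{e^\pm_{j-1,N}(\omega)-g_{j-1}(\omega)}{\tau_j},\ \omega^{(j)}\Big).
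$$

By (3.4) and Proposition 4.2, the steps in $I_j$ map $G_j+e^\pm_{j,N}$ to $e^\pm_{j-1,N}-g_{j-1}$. By induction, the steps in $[0,t_j]$ therefore act as

$$
\sum_{i\le j}G_i+\sum_{i<j}g_i+e^\pm_{j,N}\ \longmapsto\ \pm\frac{a_0}{2}. \tag{4.9}
$$

Proposition 4.2 also shows that $\|e^\pm_{j,N}\|_\infty\to0$ as $N\to\infty$, and that for large $N$

$$
\mathrm{Lip}(e^\pm_{j,N})\le\frac{C_1}{\sqrt{N\tau_j}}\,\mathrm{Lip}(e^\pm_{j-1,N}-g_{j-1})+2C_1\sqrt{\tau_j}\le3C_1\sqrt{\tau_j}. \tag{4.10}
$$

Choose $N_j>N_{j-1}$ so large that, for all $N\ge N_j$, both (4.9) and (4.10) hold and

$$
\|e^\pm_{j,N}\|_\infty\le\min\big(a_0\tau_{j+1}/2,\ 2^{-j}(1+2\kappa)^{-N_{j-1}}\big). \tag{4.11}
$$

We take $g_j$ to be one of the two functions $e^\pm_{j,N_j}$. Either choice gives the induction hypothesis for $j+1$.

To choose the sign, note that $\sum_{i>j}G_i$ depends only on the increments after time $t_j$. For $N=N_j$, the steps in $[t_j,1]$ map it to a constant $c_j$. By (3.1) and (4.9),

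$$
v_j:=V_{N_j}\Big(\sum_{i\ge1}G_i+\sum_{i\le j}g_i\Big)=c_j\pm\frac{a_0}{2}.
$$

With $v_0:=0$, we select a sign for which $|v_j-v_{j-1}|\ge a_0/2$.

By (4.10) and (4.11), $g:=\sum_{i\ge1}(G_i+g_i)$ belongs to $\mathrm{Lip}_b(\Omega)$. By (3.3) and (4.11), $|V_{N_j}(g)-v_j|\le2^{-j}$. Hence $(V_N(g))$ is not a Cauchy sequence. $\square$

**Remark 4.4.** The failure need not be a blow-up. Suppose that $F$ differs by a bounded function from a generator satisfying (1.2). Then each step differs by $O(h)$ from a monotone step, which is non-expansive in the supremum norm. So $V_N(g)$ is bounded for every bounded $g$. If $\kappa>1$, the scheme is thus stable and consistent without being convergent.

## 5 Smooth terminal conditions

We first show that infinite differentiability does not restore convergence.

**Proposition 5.1.** *Assume that $F(\lambda I_d)=\kappa'\lambda$ for all $\lambda\ge0$, where $\kappa'>1$.*

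*i) There is $g\in\bigcap_{s>3/2}\mathcal G^s$ with $\sup_N|V_N(g)|=\infty$.*

*ii) If $F$ is linear, there is $g\in\mathcal G^{3/2}$ with $\limsup_N|V_N(g)|^{1/N}>1$.*

*Proof.* Take $\chi$ from Lemma 3.2. Let $\psi:=1-\chi$ and $\Lambda:=1-\mathbb E[\chi]+\kappa'\nu>1$. Then $\mathbb T_h(\lambda\psi)=\Lambda\lambda$ for all $\lambda\ge0$ and $h>0$. Therefore

$$
V_N(\lambda\Pi_N)=\lambda\Lambda^N,\qquad\text{where}\quad\Pi_N(\omega):=\prod_{k=1}^N\psi\big(\sqrt N(\omega_{k/N}-\omega_{(k-1)/N})\big).
$$

The function $\Pi_N$ is bounded by $1$. It is a finite combination of exponentials $e^{i\ell(\omega)}$, where the linear forms $\ell$ have norm at most $CN^{3/2}$.

Bernstein's inequality states that $\|q'\|_\infty\le\sigma\|q\|_\infty$ for a trigonometric sum $q$ on $\mathbb R$ with frequencies in $[-\sigma,\sigma]$. Applying it in $k$ successive directions gives $\|D^k\Pi_N\|\le(CN^{3/2})^k$. Since $x^k/k!\le e^x$ for $x\ge0$,

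$$
\|\Pi_N\|_{s,R}\le\exp\big(s\,(CN^{3/2}/R)^{1/s}\big). \tag{5.1}
$$

For ii), choose $R$ so large that $\|\Pi_N\|_{3/2,R}\le\Lambda^{N/3}$. The continuous linear forms $\Lambda^{-N/3}V_N$ on $\mathcal G^{3/2}_R$ then have unbounded norms. The Banach–Steinhaus theorem provides $g$.

For i), let $N$ be a power of $2$ with $N\ge2^j$, and put

$$
q_{j,N}(\omega):=\Lambda^{-N\tau_j/2}\,\Pi_{N\tau_j}(\omega^{(j)}).
$$

The steps in $I_j$ map $q_{j,N}$ to $\Lambda^{N\tau_j/2}$, and they map $0$ to $0$. By (5.1), $\|q_{j,N}\|_{3/2+1/j,\,1}\to0$ as $N\to\infty$. With $N_0=0$, choose $N_j>N_{j-1}$ so that this norm is at most $2^{-j}(1+2\kappa)^{-N_{j-1}}$ and $\Lambda^{N_j\tau_j/2}\ge2j$.

By (3.1), one of the two choices $g_j\in\{0,q_{j,N_j}\}$ gives $|V_{N_j}(g_1+\dots+g_j)|\ge j$. The series $g:=\sum_jg_j$ converges in $\mathcal G^s_1$ for every $s>3/2$, and (3.3) gives $|V_{N_j}(g)|\ge j-1$. $\square$

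In the rest of this section, $F(\gamma)=A:\gamma$ with $0\le A\le I_d$. Then

$$
V_N(g)=\int g(X^h)\,d\mu^{\otimes N},\qquad u(0,0)=\mathbb E[g(W)],
$$

where $\mu:=w_A\cdot\mathcal N(0,I_d)$ and $W$ is a Brownian motion with covariance $I_d+2A$. The signed measure $\mu$ is symmetric, with mass $1$ and covariance $I_d+2A$. The next lemma shows that its negative part disappears after a bounded number of convolutions.

**Lemma 5.2.** *There is $n_0$ such that the density $p_n$ of $\mu^{*n}$ is everywhere positive for all $n\ge n_0$.*

*Proof.* For $z\in\mathbb C^d$ we have $\mathcal M(z):=\int e^{z\cdot\xi}\mu(d\xi)=(1+z^\top Az)e^{z\cdot z/2}$. Given $x\in\mathbb R^d$, let $y\in\mathbb R^d$ minimize the coercive function $\log\mathcal M(y)-y\cdot x/n$. Put $\alpha:=(1+y^\top Ay)^{-1}$ and $\ell:=2\alpha Ay$, so that $x/n=y+\ell$. Fourier inversion gives

$$
p_n(x)=\frac{\mathcal M(y)^ne^{-y\cdot x}}{(2\pi)^d}\int\varphi_y(\theta)^n\,d\theta,\qquad\varphi_y(\theta):=(1+i\ell\cdot\theta-\alpha\,\theta^\top A\theta)\,e^{-i\ell\cdot\theta-|\theta|^2/2}.
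$$

Let $b:=\theta^\top A\theta\le|\theta|^2$. The Cauchy–Schwarz inequality gives $(\ell\cdot\theta)^2\le4\alpha(1-\alpha)b$. Hence $|\ell|\le1$, and

$$
|1+i\ell\cdot\theta-\alpha b|^2\le1+(2\alpha-4\alpha^2)b+\alpha^2b^2\le1+b/4+b^2.
$$

For $b>0$ we have $1+b/4+b^2<1+b+b^2/2+b^3/6<e^b$. The function $b^{-1}\log(1+b/4+b^2)$ tends to $1/4$ at $0$ and to $0$ at infinity, so its supremum $\vartheta$ is less than $1$. Thus

$$
|\varphi_y(\theta)|\le e^{-(1-\vartheta)|\theta|^2/2}\quad\text{for all }y,\theta. \tag{5.2}
$$

Since $(\alpha,\ell)$ is bounded, $\log\varphi_y(\theta)=-\frac12\theta^\top\Sigma_y\theta+O(|\theta|^3)$ near $0$, uniformly in $y$. Here $\Sigma_y=I_d+2\alpha A-\ell\ell^\top\le3I_d$, and $\Sigma_y\ge(1-\vartheta)I_d$ by (5.2). Rescaling $\theta$ by $\sqrt n$ and using dominated convergence, we obtain

$$
\sup_y\Big|n^{d/2}\int\varphi_y(\theta)^nd\theta-\int e^{-\theta^\top\Sigma_y\theta/2}d\theta\Big|\longrightarrow0.
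$$

The last integral is at least $(2\pi/3)^{d/2}$, which proves the claim. $\square$

Negative weights are therefore confined to the bridges inside blocks of bounded length. Their total variation may be exponential in $N$, but Gevrey functions of order $s<3/2$ do not detect it.

**Lemma 5.3.** *Let $g\in\mathcal G^s$ with $s<3/2$. Let $J\le N$, and let $O_1,\dots,O_J$ be disjoint open subintervals of $[0,1]$. For each $i$, let $\pi_i$ be a signed measure on the paths vanishing outside $O_i$, with mass $1$, mean $0$ and $\int e^{\|\beta\|}|\pi_i|(d\beta)\le K$. Then for every $\omega\in\Omega$,*

$$
\Big|\int g\Big(\omega+\sqrt h\sum_i\beta_i\Big)\prod_i\pi_i(d\beta_i)-g(\omega)\Big|\le Ch,
$$

*where $C$ depends only on $g$, $s$ and $K$.*

*Proof.* We may assume that $N$ is large. Let $r:=2\log N$, and let $\pi_i'$ be the image of $\pi_i$ under $\beta\mapsto\beta\mathbf 1_{\{\|\beta\|\le r\}}$. Then $\pi_i'$ has mass $1$, its mean $m_i$ satisfies $\|m_i\|\le Kh$, and $\|\pi_i-\pi_i'\|_{TV}\le2Kh^2$.

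For $S\subset\{1,\dots,J\}$, put $\beta_S:=\sum_{i\in S}\beta_i$ and $\pi_S':=\bigotimes_{i\in S}\pi_i'$. As the intervals are disjoint, $\|\beta_S\|=\max_{i\in S}\|\beta_i\|$. We claim that

$$
\Big|\int g(\omega+\sqrt h\,\beta_S)\,d\pi'_S-g(\omega)\Big|\le Ch,\quad\text{uniformly in }\omega\text{ and }S. \tag{5.3}
$$

Expand $g$ to order $N-1$, and let

$$
a_k:=\frac{h^{k/2}}{k!}\int D^kg(\omega)[\beta_S,\dots,\beta_S]\,d\pi_S'.
$$

*Orders one and two.* Clearly $|a_1|\le Ch^{3/2}$. Let $B:=D^2g(\omega)$, and let $\theta_i$ be the supremum of $|B[v,v]|$ over paths $v$ with $\|v\|\le1$ vanishing outside $O_i$. For such paths $v_i$, arbitrary signs $\sigma_i$ and independent symmetric random signs $\epsilon_i$,

$$
\sum_i\sigma_iB[v_i,v_i]=\mathbb E\,B\Big[\sum_i\epsilon_i\sigma_iv_i,\sum_i\epsilon_iv_i\Big]\le\|B\|.
$$

Thus $\sum_i\theta_i\le\|B\|$. With $m_S:=\sum_{i\in S}m_i$, it follows that

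$$
|a_2|=\frac h2\Big|B[m_S,m_S]+\sum_{i\in S}\Big(\int B[\beta,\beta]\,\pi_i'(d\beta)-B[m_i,m_i]\Big)\Big|\le Ch.
$$

*Higher orders.* Add a suitable multiple of $\delta_0$ to both parts of the Jordan decomposition of $\pi_i'$. This gives $\pi_i'=(1+K)\pi_i^0-K\pi_i^1$, where $\pi_i^0,\pi_i^1$ are probability measures on paths of norm at most $r$ vanishing outside $O_i$. Consider

$$
P(z):=\int D^kg(\omega)[\beta_S,\dots,\beta_S]\prod_{i\in S}\big((1-z)\pi_i^0+z\pi_i^1\big)(d\beta_i).
$$

Each term of the multilinear expansion involves at most $k$ of the $\beta_i$, and the remaining measures have mass $1$. So $P$ is a polynomial of degree at most $k$. For $z\in[0,1]$ the product is a probability measure, whence $|P(z)|\le\|D^kg(\omega)\|r^k$. Chebyshev's bound on the growth of a polynomial outside an interval gives

$$
|P(-K)|\le(2+4K)^k\max_{[0,1]}|P|.
$$

Therefore $|a_k|\le(C\sqrt h\,r\,k^{s-1})^k$. The integrated Taylor remainder obeys the same bound with $k=N$, because $\|\pi_S'\|_{TV}\le K^N$. Since $rN^{s-3/2}\to0$,

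$$
\sum_{k=3}^N(C\sqrt h\,r\,k^{s-1})^k\le(C\sqrt h\,r)^3\sum_{k\ge3}k^{3/2}\big(CrN^{s-3/2}\big)^{k-3}=O(h).
$$

This proves (5.3).

*Removing the truncation.* Write $\bigotimes_i\pi_i=\sum_S\pi_S'\otimes\bigotimes_{i\notin S}(\pi_i-\pi_i')$. By (5.3), the inner integrals against $\pi_S'$ are uniformly bounded. The terms with $S\ne\{1,\dots,J\}$ thus contribute at most $C((1+2Kh^2)^N-1)=O(h)$. The remaining term is covered by (5.3). $\square$

**Theorem 5.4.** *Let $F(\gamma)=A:\gamma$ with $0\le A\le I_d$. For every $g\in\mathcal G^s$ with $s<3/2$, there is $C$ such that*

$$
|V_N(g)-u(0,0)|\le C/N,\qquad N\ge1.
$$

*If $\operatorname{tr}A>1$, there is $g\in\mathcal G^{3/2}$ for which $|V_N(g)|$ grows exponentially along a subsequence.*

*Proof.* The second statement is Proposition 5.1-ii).

For the first, fix $n\ge n_0$. Decompose $(\xi_1,\dots,\xi_n)$ into $x=\sum_k\xi_k$ and $z=(\xi_k-x/n)_{k\le n}$. Under the Gaussian law these are independent; let $\mathbb P_n$ be the law of $z$. Then $\mu^{\otimes n}=p_n(x)dx\,\pi_x(dz)$, where

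$$
\pi_x(dz):=\frac1{q_n(x)}\prod_{k=1}^nw_A\Big(\frac xn+z_k\Big)\mathbb P_n(dz),\qquad q_n(x):=\int\prod_{k=1}^nw_A\Big(\frac xn+z_k\Big)\mathbb P_n(dz).
$$

The function $q_n$ is the ratio of $p_n$ to the density of $\mathcal N(0,nI_d)$, so it is positive by Lemma 5.2. It is also a polynomial in $A^{1/2}x$ with leading part $|A^{1/2}x/n|^{2n}$. Hence $q_n(x)\ge c_n(1+|A^{1/2}x|)^{2n}$ for some $c_n>0$, and

$$
|\pi_x|(dz)\le C_n(1+|z|)^{2n}\,\mathbb P_n(dz),\quad\text{uniformly in }x. \tag{5.4}
$$

The measure $\pi_x$ has mass $1$. It has mean $0$, because it is exchangeable and $\sum_kz_k=0$.

We may assume $N\ge n_0$. Split the steps into consecutive blocks of lengths $n_i\in[n_0,2n_0)$. Then $X^h=\bar X+\sqrt h\sum_i\beta_i$, where $\bar X$ is the polygon with increment $\sqrt h\,x_i$ on block $i$, and $\beta_i$ is the polygonal bridge with increments $z_k$ on that block. The $x_i$ are independent random variables with probability densities $p_{n_i}$. By (5.4), Lemma 5.3 applies conditionally on them, with a fixed $K$. Thus

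$$
V_N(g)=\mathbb E[g(\bar X)]+O(h).
$$

Let $\bar W$ be the linear interpolation of $W$ at the ends of the blocks. Lemma 5.3, applied to the rescaled Brownian bridges, gives $\mathbb E[g(W)]=\mathbb E[g(\bar W)]+O(h)$.

Finally, $x_i$ and $\mathcal N(0,n_i(I_d+2A))$ have the same moments up to order three, and bounded fourth moments. Replace the $x_i$ one at a time by these Gaussian vectors, as in Lindeberg's argument. Since $D^4g$ is bounded, each replacement costs $O(h^2)$. Hence $\mathbb E[g(\bar X)]-\mathbb E[g(\bar W)]=O(h)$. $\square$

## 6 Examples

For fixed $N$, Proposition 4.2 of Nguwi and Privault (2022) shows that the output of their algorithm tends to the value of the scheme as the training error vanishes. Sufficiently well trained networks therefore inherit the failures described below.

### 6.1 A two-person zero-sum game

The game in Section 5.1 of that paper has variance bounds $0.04$ and $0.09$. With zero running cost, and after scaling, its generator is

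$$
F(z,\gamma)=-c_0\,|\mathbf 1_d\cdot z|+\tfrac58(\operatorname{tr}\gamma)^+,\qquad c_0>0,
$$

where $\mathbf 1_d=(1,\dots,1)$. The scheme evaluates $z$ at $h^{-1/2}\mathbb E[\phi(\xi)\xi]$.

The proof of Proposition 5.1-i) applies with $\kappa'=5d/8$. Indeed, $\psi$ is even, so $\mathbb T_h(\lambda\psi)=\Lambda\lambda$ still holds. Each step still commutes with the addition of constants, and (3.3) holds with a larger constant. Hence, in every dimension $d\ge2$, there is a payoff with bounded derivatives of all orders for which the computed values of the game are unbounded.

This does not conflict with the published experiments. Their payoff and running cost depend only on the scalar path $e\cdot\omega$, where $e=\mathbf 1_d/\sqrt d$. If $\phi$ depends only on $e\cdot\xi$, then

$$
\mathbb E[\phi H]=\mathbb E\big[\phi\,((e\cdot\xi)^2-1)\big]\,ee^\top.
$$

The exact scheme then reduces to a one-dimensional scheme whose slope in $\gamma$ is at most $5/8$, so the trace condition holds for the reduced problem.

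### 6.2 European and Asian payoffs

Let $F(\gamma)=\frac58\operatorname{tr}\gamma$ and $d\ge2$, so that (1.1) is a path-dependent heat equation satisfying (1.3).

For a European payoff $g(\omega)=\tilde g(\omega_1)$ with $\tilde g$ bounded and continuous, the scheme converges, by Lemma 5.2 and the central limit theorem for the block sums. Thus monotonicity is not necessary in the Markovian case. For an Asian payoff $\tilde g(\omega_1,\int_0^1\omega_tdt)$ with $\|D^k\tilde g\|_\infty\le C^{k+1}(k!)^s$ and $s<3/2$, Theorem 5.4 gives an error $O(h)$.

By the same theorem, the scheme diverges exponentially for some $g\in\mathcal G^{3/2}$. Consequently, in the convergence statement quoted as Theorem 3.1 of Nguwi and Privault (2022), the bound $F_\gamma\le I_d$ must be replaced by (1.2).

## A Appendix

*Proof of Theorem 3.1.* Let $\mathbf T_h\varphi(x):=\mathbb T_h[\varphi(x+\sqrt h\,\cdot)]$. We use the following case of Theorem 3.6 of Fahim et al. (2011). Suppose that (1.2) holds and that $\varphi$ is bounded and Lipschitz. As $h\to0$ and $kh\to t$, the iterates $\mathbf T_h^k\varphi$ converge locally uniformly to $v(t,\cdot)$, where $v$ is the bounded viscosity solution of $\partial_tv=\frac12\Delta v+F(\nabla^2v)$, $v(0,\cdot)=\varphi$.

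Let $\mathcal Q$ be the set of laws under which each $\xi_k$ has conditional law $w_{A_k}\cdot\mathcal N(0,I_d)$, with $A_k\in\mathcal A$ predictable. These are probability laws, because $\kappa\le1$. Under each of them, the $\xi_k$ are martingale differences with uniformly bounded conditional fourth moments. Iterating (3.2) gives

$$
|V_N(g)-V_N(g')|\le\sup_{\mathbb Q\in\mathcal Q}\mathbb E^{\mathbb Q}\big[|g-g'|(X^h)\big]. \tag{A.1}
$$

Fix $n\le N$ and put $k_i:=\lfloor iN/n\rfloor$. Let $\varphi_n(y_1,\dots,y_n)$ be the value of $g$ at the polygon with increment $y_i$ on $[(i-1)/n,i/n]$. Set

$$
g_{n,N}(\omega):=\varphi_n\big((\omega_{k_ih}-\omega_{k_{i-1}h})_{i\le n}\big).
$$

By Burkholder's inequality, the oscillation of $X^h$ on an interval of length at most $2/n$ has fourth moment $O(n^{-2})$. Summing over $n$ such intervals and using (A.1), we get

$$
|V_N(g)-V_N(g_{n,N})|\le Cn^{-1/4}.
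$$

It remains to show that $V_N(g_{n,N})$ converges for fixed $n$. This number equals $\varphi_0^N$, where $\varphi_n^N:=\varphi_n$ and

$$
\varphi^N_{i-1}(y_1,\dots,y_{i-1}):=\mathbf T_h^{k_i-k_{i-1}}\big[\varphi_i^N(y_1,\dots,y_{i-1},\cdot)\big](0).
$$

Since $\mathbf T_h$ is non-expansive, these functions are bounded and Lipschitz uniformly in $N$. Suppose that $\varphi_i^N\to\varphi_i$ locally uniformly. The martingale increments have bounded second moments, so, as in (A.1), replacing $\varphi_i^N$ by $\varphi_i$ changes the right-hand side by $o(1)$. The quoted theorem then gives pointwise, hence locally uniform, convergence of $\varphi_{i-1}^N$. Backward induction on $i$ completes the proof. $\square$
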